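\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{The Core of Unweighted \(b\)-Matching Games:\\ Universality for \(b\le 3\), Structure for \(b \le 2\)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative \(b\)-matching game, a coalition is worth the maximum weight of a \(b\)-matching among its members. We show that a polytope in the unit cube is a coordinate projection of the core of a polynomial-size unweighted game with \(b\le3\) if and only if a polynomial-size Boolean circuit generates a (possibly exponential) system of inequalities for it. For unweighted games with \(b\le2\), we characterize when the core is non-empty, and in that case find a half-integral core allocation by a combinatorial polynomial-time algorithm. With \(b\le 2\) and weights in \(\{1,2\}\), half-integrality fails: every polytope in the unit cube with a compact rational extended formulation occurs as a projection.
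\end{abstract}

\section{Introduction}

This paper is about cooperative \(b\)-matching games, which extend the assignment games of Shapley and Shubik~\cite{SS} to players who may have several partners. Let \(G=(N,E)\) be a graph on \(n\) vertices, with positive integer capacities \(b\) on the vertices and non-negative weights \(w\) on the edges. A \emph{\(b\)-matching} is a set \(M\subseteq E\) in which every vertex \(v\) has degree at most \(b_v\); it \emph{saturates} \(v\) if the degree equals \(b_v\). In the \emph{\(b\)-matching game} on \((G,b,w)\), the players are the vertices, and the value \(\nu(S)\) of a coalition \(S\subseteq N\) is the maximum weight of a \(b\)-matching in \(G[S]\). Following~\cite{SV}, we speak of a \emph{\(2\)-matching game} if \(b\le2\), and likewise of a \emph{\(3\)-matching game} if \(b\le 3\). A game is \emph{unweighted} if \(w\equiv1\). Its \emph{core} is the polytope of all \(p\in\R^N\) with
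\begin{equation}\label{eq:core}
p(N)=\nu(N),\qquad p(S)\ge\nu(S)\quad\text{for all }S\subseteq N,
\end{equation}
where \(p(S)=\sum_{v\in S}p_v\). We say that a game \emph{realizes} \(P\subseteq\R^d\) if \(P\) is the projection of its core onto the payoffs of some \(d\) players. We study the following question.
\begin{center}
\emph{Which polytopes can small \(b\)-matching games realize, and how does this depend on \(b\)?}
\end{center}

For \(b\equiv1\), the core is well understood. It is described by constraints for vertices and edges, it is non-empty exactly when the fractional matching LP has an integral optimum, and a core allocation can be found combinatorially~\cite{SS,DIN,BKP}. For \(b\le2\), this criterion fails already on an unweighted graph with four vertices~\cite{BKPW}. Sanit\`a and Verberk~\cite{SV}, repairing an argument of Bir\'o et al.~\cite{BKPW}, gave a polynomial-time separation algorithm for the core of \(2\)-matching games. They also proved that this core has a compact extended formulation. To our knowledge, the only known ways to find a core allocation of a \(2\)-matching game use the ellipsoid method or general linear programming, even without weights (see the survey~\cite{survey}). For unweighted \(3\)-matching games, core membership is co-NP-complete~\cite{BKPW} and core non-emptiness is co-NP-hard~\cite{BBKPP}. These hardness results do not tell us which polytopes occur.

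\paragraph{Our results}
Our main result answers the question for \(3\)-matching games. A \emph{circuit description} of a polytope \(P\subseteq[0,1]^d\) is a Boolean circuit that maps each input \(\sigma\) to integers \(a_0(\sigma),\dots,a_d(\sigma)\), written in binary, such that
\begin{equation}\label{eq:description}
P=\Big\{X\in[0,1]^d:\ a_0(\sigma)+\sum_{i=1}^d a_i(\sigma)X_i\ge0\ \text{ for all }\sigma\Big\}.
\end{equation}
Its size is the number of gates, including inputs and outputs. One may think of \(\sigma\) as an inequality together with a certificate of its validity; on a wrong certificate the circuit outputs \(0\ge0\). This is the non-uniform version of the linear descriptions in NP studied by Karp and Papadimitriou~\cite{KP}. We allow \(P=\emptyset\).

\begin{theorem}\label{thm:three}
Let \(P\subseteq[0,1]^d\) be a polytope.
\begin{enumerate}[(i)]
\item From a circuit description of \(P\) one can construct, in polynomial time, an unweighted \(3\)-matching game that realizes \(P\). Moreover, the projection maps a face of the core bijectively onto \(P\).
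\item If a \(b\)-matching game with arbitrary capacities and rational weights realizes \(P\), then \(P\) has a circuit description of size polynomial in the encoding length of the game.
\end{enumerate}
\end{theorem}

So neither weights nor capacities above three give anything new, up to scaling and a polynomial change in size. The theorem also covers polytopes and games that have nothing to do with matchings.

\begin{corollary}\label{cor:three}
Unweighted \(3\)-matching games of polynomial size realize
\begin{enumerate}[(a)]
\item every family of rational polytopes in the unit cube that are defined by inequalities of polynomial encoding length each, and admit a polynomial-time separation algorithm;
\item the cores of every family of cooperative games whose values are non-negative, rational and computable in polynomial time, normalized so that the grand coalition has value one.
\end{enumerate}
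\end{corollary}

Part (a) includes the perfect matching polytope. By Rothvoss' lower bound~\cite{Rothvoss}, the cores of unweighted \(3\)-matching games can therefore have extension complexity \(2^{n^{\Omega(1)}}\).

Our second result shows that unweighted \(2\)-matching games behave very differently. For disjoint \(U,W\subseteq N\), let
\begin{equation}\label{eq:tutte}
f(U,W)=b(U)+|E[W]|+\sum_K\Big\lfloor\frac{b(K)+|E[K,W]|}{2}\Big\rfloor .
\end{equation}
Here \(K\) ranges over the components of \(G-U-W\), while \(E[W]\) and \(E[K,W]\) are the sets of edges inside \(W\) and between \(K\) and \(W\). By Tutte's formula, the maximum size of a \(b\)-matching is the minimum of \(f\) (see~\cite[Theorem~33.1]{Schrijver}). For \(b\le2\), define
\[
\tau(K)=|\{v\in K:b_v=1\}|+|E[K,W]| .
\]
We call \(K\) \emph{odd} or \emph{even} according to the parity of \(\tau(K)\), so the odd components are those that are rounded in~\eqref{eq:tutte}. A pair \((U,W)\) is \emph{good} if it minimizes \(f\) and each of its odd components has \(\tau(K)=1\).

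\begin{theorem}\label{thm:two}
For an unweighted \(2\)-matching game, the following are equivalent: the core is non-empty; there is a good pair; the core contains a half-integral allocation. One can decide whether they hold, and if so find such a pair and allocation, by a combinatorial polynomial-time algorithm that solves \(O(n^2)\) maximum-cardinality matching problems.
\end{theorem}

Finally, we show that half-integrality is lost as soon as two different weights are allowed. This follows, for instance with \(P=\{1/3\}\), from a converse to the extended formulation of~\cite{SV}.

\begin{theorem}\label{thm:weights}
From a rational extended formulation of a polytope \(P\subseteq[0,1]^d\) one can construct, in polynomial time, a \(2\)-matching game with weights in \(\{1,2\}\) that realizes \(P\).
\end{theorem}

Universality theorems are known in other settings. Explicitly given linear systems can be encoded in two-commodity flows~\cite{Itai}, three-way transportation polytopes~\cite{DO} and local marginal polytopes~\cite{PW}. Theorem~\ref{thm:weights} is of this type, and we borrow from these works the use of binary expansions to reach equations with three terms. Theorem~\ref{thm:three} differs in that the system may be exponentially larger than the game. For polytopes given by their vertices, Maksimenko~\cite{Maksimenko} proved an analogue of Cook's theorem in a similar spirit. Among cooperative games, Kalai and Zemel~\cite{KZ} represent every non-negative totally balanced game as a flow game, without a polynomial bound on its size.

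\section{Realizing Polytopes with 3-Matching Games}\label{sec:three}

All \emph{variables} in this section range over \([-\half,\half]\). A \emph{literal} is a variable \(x\) or its negative \(-x\). A literal of value \(\xi\) will be represented by a player with capacity one and payoff \(\half+\xi\). For an edge set \(F\), we write \(V(F)\) for the set of vertices that it covers.

\paragraph{Gadgets}
A \emph{gadget} is a graph \(H\) with capacities and integer weights. Its vertices are divided into pairwise non-adjacent \emph{terminals} \(t_1,\dots,t_k\) of capacity one and a set \(I\) of \emph{inner} vertices, and it comes with a \(b\)-matching \(M_H\) of \(H[I]\). Let \(\nu_H\) be the value function of the game on \(H\). An \emph{extension} of \(\xi\in[-\half,\half]^k\) is a vector \(p\in\R^{V(H)}\) with
\[
p_{t_j}=\half+\xi_j\ \text{ for all }j,\qquad p(I)=w(M_H),\qquad p(S)\ge\nu_H(S)\ \text{ for all }S\subseteq V(H).
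\]
The gadget \emph{accepts} \(\xi\) if \(\xi\) has an extension.

\begin{lemma}\label{lem:compose}
Consider variables \(x_0,\dots,x_r\) and a list of constraints, each requiring that a given gadget accepts a given tuple of literals (repetitions are allowed). Assume that each of the gadgets accepts the zero vector. By adding players of capacity one and edges of weight one to disjoint copies of the gadgets, one can construct in polynomial time a game with the following property. Its core allocations correspond bijectively to the choices of a solution \(x\) with \(x_0=\half\) together with one extension for each constraint, and for each \(i\) a fixed player receives \(\half+x_i\).
\end{lemma}

\begin{proof}
For each variable \(x_i\), take a sufficiently long even cycle with unit capacities and weights, and label its vertices alternately by \(x_i\) and \(-x_i\). For each constraint, take a copy of its gadget and identify each terminal with a cycle vertex that carries the required literal, using no vertex twice. Finally, add a player \(o\) of capacity one, joined by an edge of weight one to an unused vertex labelled \(x_0\). Let \(M\) consist of a perfect matching of each of these cycles and of all the sets \(M_H\).

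Let \(x\) satisfy all constraints, with any value of \(x_0\). Give \(\half+\xi\) to each cycle vertex whose literal has value \(\xi\), use any extension in each gadget, and set \(p_o=\half-x_0\). Then \(p\ge0\). Since terminals have capacity one, each component of a \(b\)-matching either lies in one gadget, or is a single edge outside the gadgets, whose ends receive \(1\) in total. Hence \(p(S)\ge\nu(S)\) for all \(S\), while \(p(N)=w(M)+\half-x_0\). The choice \(x=0\) shows that \(\nu(N)\le w(M)+\half\), and so \(\nu(N)=w(M)\) by integrality. Therefore \(p\) is in the core whenever \(x_0=\half\).

Conversely, let \(p\) be in the core. The cycles, the sets of inner vertices and \(\{o\}\) partition \(N\). Each part receives at least the weight of \(M\) inside it, and hence exactly that weight. In particular \(p_o=0\). On a cycle, the ends of each edge receive at least \(1\), and exactly \(1\) on average, so all these constraints are tight. As \(p\ge0\), the payoffs on the cycle alternate between \(\half+x_i\) and \(\half-x_i\) for some \(x_i\in[-\half,\half]\). The edge at \(o\) forces \(x_0=\half\), and the restriction of \(p\) to each gadget is an extension.
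\end{proof}

\paragraph{Bounding the inner payoffs}
Call a \(b\)-matching \(F\) \emph{full} if it saturates every non-terminal vertex in \(V(F)\). Let \(\xi(F)\) be the sum of \(\xi_j\) over the terminals \(t_j\in V(F)\). With unit weights, if every non-terminal \(v\) receives \(b_v/2\), then every \(b\)-matching \(F\) satisfies
\begin{equation}\label{eq:excess}
p(V(F))-|F|=\xi(F)+\half\sum_{v\in V(F)}\big(b_v-\deg_F(v)\big).
\end{equation}
So full \(b\)-matchings impose linear inequalities on \(\xi\). We need to prevent the players from escaping these inequalities by redistributing their payoffs, and we must do so without creating unwanted full \(b\)-matchings. For vertices of capacity three, we use a symmetric variant of the gadget in the hardness proof of~\cite[Theorem~1]{BBKPP}.

\begin{lemma}\label{lem:pin}
Let \(H_0\) be an unweighted graph with pairwise non-adjacent terminals of capacity one, whose other vertices have capacity two or three. Then \(H_0\) can be enlarged to an unweighted gadget \(H\) of linear size, with the same terminals and with \(b\le 3\), such that the following hold.
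\begin{enumerate}[(a)]
\item If \(p\) is an extension of \(\xi\), then \(\xi(F)\ge0\) for every full \(b\)-matching \(F\) of \(H_0\). Moreover, \(p_u\ge1\) whenever \(b_u=2\), and if equality holds for all these \(u\), then \(p=b/2\) on \(I\).
\item If \(\xi(F)\ge0\) for every full \(b\)-matching \(F\) of \(H_0\), and the negative entries of \(\xi\) sum to at least \(-\half\), then setting \(p=b/2\) on \(I\) gives an extension of \(\xi\).
\end{enumerate}
\end{lemma}

\begin{proof}
For each vertex \(v=v^0\) of \(H_0\) with capacity three, add vertices \(v^1,v^2,v^3\) of capacity three, and twelve \emph{ports} \(u^i_j\) of capacity two, where \(0\le i\le3\) and \(1\le j\le3\). Add the \emph{spokes} \(v^iu^i_j\), and for each \(j\) make \(u^0_j,\dots,u^3_j\) a clique. Next, for each vertex \(u\) that is a port or a capacity-two vertex of \(H_0\), add a set \(Q_u\) of four new vertices of capacity two, and make \(Q_u\cup\{u\}\) a clique.

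Let \(M_H\) consist of all spokes, all edges \(u^0_ju^1_j\) and \(u^2_ju^3_j\), a \(4\)-cycle on \(Q_u\) for each port \(u\), and a \(5\)-cycle on \(Q_u\cup\{u\}\) for each capacity-two vertex \(u\) of \(H_0\). It saturates all inner vertices, so \(|M_H|=b(I)/2\).

(a) Since \(p(I)=|M_H|\), each component of \(M_H\) receives exactly its number of edges. Consider one of the \(4\)-cycles or \(5\)-cycles. After removing any one vertex, the remaining vertices still span a cycle of \(H\). So each vertex receives at most \(1\), and hence exactly \(1\). A port \(u\) forms a triangle with two vertices of \(Q_u\), which gives \(p_u\ge1\).

Now let \(A^i=\{v^i,u^i_1,u^i_2,u^i_3\}\). For \(i\ne i'\), the set \(A^i\cup A^{i'}\) contains a \(b\)-matching with nine edges, and the four sets together receive \(18\). Thus every two of them receive exactly \(9\), and \(p(A^i)=9/2\). It follows that \(p_{v^i}\le3/2\), with equality if the ports receive \(1\). We have shown in particular that \(p_v\le b_v/2\) for all non-terminals \(v\) of \(H_0\). For a full \(b\)-matching \(F\) of \(H_0\), this gives \(0\le p(V(F))-|F|\le\xi(F)\).

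(b) We have \(p\ge0\) and \(p(I)=|M_H|\), so it remains to show that~\eqref{eq:excess} is non-negative for each \(b\)-matching \(F\) of \(H\). If \(F\) is not full, this follows from \(\xi(F)\ge-\half\). If \(F\) is full, it suffices to show that \(F_0=F\cap E(H_0)\) is full in \(H_0\), because \(\xi(F)=\xi(F_0)\).

All vertices of capacity two have even degree in \(F\), so an even number of edges of \(F\) leave any set of such vertices. Applied to \(Q_u\), this shows that a capacity-two vertex \(u\) of \(H_0\) has degree \(0\) or \(2\) in \(F_0\). Applied to \(\bigcup_{i}(\{u^i_j\}\cup Q_{u^i_j})\), it shows that for each \(j\), an even number of the four spokes \(v^iu^i_j\) lie in \(F\). For \(i\ge1\), the vertex \(v^i\) has degree three in \(H\), so \(F\) contains all or none of its spokes. By parity, the same is then true for \(v^0=v\). Hence \(v\) has degree \(0\) or \(3\) in \(F_0\).
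\end{proof}

By (b), all gadgets obtained from Lemma~\ref{lem:pin} accept the zero vector. We use two of them.

\begin{lemma}\label{lem:gadgets}
Lemma~\ref{lem:pin} yields the following gadgets.
\begin{enumerate}[(a)]
\item A gadget that accepts \((\xi_1,\xi_2,\xi_3)\) if and only if \(\xi_1+\xi_2+\xi_3\ge0\).
\item For any Boolean circuit, a gadget of polynomial size with a terminal \(t_*\) and a terminal \(t_g\) for each output gate \(g\), with the following property. A vector with \(\xi_*=-\half\) and all \(\xi_g\ge0\) is accepted if and only if \(\sum_{g\in J(\sigma)}\xi_g\ge\half\) for every input \(\sigma\), where \(J(\sigma)\) is the set of output gates that are true on \(\sigma\).
\end{enumerate}
For the accepted vectors in (a) and (b), setting \(p=b/2\) on \(I\) gives an extension.
\end{lemma}

\begin{proof}
(a) Let \(H_0\) be a star with three terminals and a center of capacity three. Its only non-empty full \(b\)-matching is the whole star. If \(\xi_1+\xi_2+\xi_3\ge0\), then the negative entries sum to at least \(-\half\): either there is at most one of them, or there are two and the third entry is at most \(\half\).

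(b) We first rewrite the circuit, in the standard way, as a family of \emph{clauses}. A clause is a set of bits, exactly one of which has to be true. We may assume that the circuit has only \textsc{not} and \textsc{and} gates, and that every input feeds some gate. Take one bit for each gate, including the inputs. For \(g=\neg h\), use the clause \(\{g,h\}\). For \(g=h\wedge h'\), use four new bits and the clauses
\[
\{e_{00},e_{01},e_{10},e_{11}\},\quad\{h,e_{00},e_{01}\},\quad\{h',e_{00},e_{10}\},\quad\{g,e_{00},e_{01},e_{10}\}.
\]
The satisfying assignments are exactly the evaluations of the circuit on its inputs.

The graph \(H_0\) has a vertex of capacity two for each clause. For each bit \(y\), it has a tree \(T_y\) whose leaves are the clauses containing \(y\), and also \(t_y\) if \(y\) is an output gate. It has one more tree \(T_*\), whose leaves are \(t_*\) and all clauses. By listing every clause twice, we may assume that each tree has at least two leaves. Each tree is a path of new vertices with one leaf attached to each of them. The new vertices have capacity equal to their degree, which is two or three.

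A full \(b\)-matching contains all or none of the edges of each tree. If it contains \(T_*\), then every clause vertex is saturated, so the bits \(y\) whose trees it contains form a satisfying assignment. Conversely, every satisfying assignment gives such a full \(b\)-matching \(F\), and \(\xi(F)=-\half+\sum_{g\in J(\sigma)}\xi_g\) for the corresponding input \(\sigma\). A full \(b\)-matching without \(T_*\) has \(\xi(F)\ge0\), as \(\xi_*=-\half\) is the only negative entry. The claim now follows from Lemma~\ref{lem:pin}.
\end{proof}

\paragraph{The construction}
By a \emph{three-term inequality} we mean the requirement that a sum of three literals is non-negative. Two of them express a three-term equation. Such equations can define a variable \(z\) to be zero (\(z+z+z=0\)), a sum of two literals (\(x+y-z=0\)), or half of a literal (\(x-z-z=0\)).

\begin{proof}[Proof of Theorem~\ref{thm:three}]
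(i) Let the description have size \(s\), and let \(\kappa=2s\), so that \(\sum_{i=0}^d|a_i(\sigma)|\le2^\kappa\) for all \(\sigma\). Consider one inequality of~\eqref{eq:description}. Let \(L_i=X_i\) if \(a_i\ge0\) and \(L_i=1-X_i\) otherwise, and let
\[
\beta=\max\Big\{0,\ -a_0+\sum_{i\ge1:\,a_i<0}|a_i|\Big\}.
\]
On the unit cube, the inequality is equivalent to
\[
(2^\kappa-\beta)\cdot 1+\sum_{i=1}^d|a_i|L_i\ \ge\ 2^\kappa .
\]
All coefficients on the left are integers between \(0\) and \(2^\kappa\). For each of the \(2d+1\) functions \(L\in\{1,X_i,1-X_i\}\) and each \(h\in\{0,\dots,\kappa\}\), define \(\eta_{L,h}=2^{h-\kappa-1}L\), which lies in \([0,\half]\). After expanding the coefficients in binary and dividing by \(2^{\kappa+1}\), the inequality reads
\begin{equation}\label{eq:cover}
\sum_{(L,h)\in J(\sigma)}\eta_{L,h}\ge\half
\end{equation}
for some set \(J(\sigma)\) of pairs. From the description we can construct, in polynomial time, a circuit that computes \(J(\sigma)\) and has a separate output gate for each pair \((L,h)\).

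Take the variables \(x_0=\half\) and \(x_i=X_i-\half\) for \(i=1,\dots,d\). We have
\[
\eta_{1,\kappa}=x_0,\qquad \eta_{X_i,\kappa}=\frac{x_0}2+\frac{x_i}2,\qquad \eta_{1-X_i,\kappa}=\frac{x_0}2-\frac{x_i}2,\qquad \eta_{L,h-1}=\frac{\eta_{L,h}}2 .
\]
So three-term equations define variables equal to all \(x_i/2\) and all \(\eta_{L,h}\). For every \(X\in[0,1]^d\), these equations have a unique solution, and it lies in the allowed range. We impose them with the gadget of Lemma~\ref{lem:gadgets}(a). We impose all inequalities~\eqref{eq:cover} with a single gadget from Lemma~\ref{lem:gadgets}(b), applied to \(-x_0\) and the variables \(\eta_{L,h}\). Lemma~\ref{lem:compose} then gives an unweighted \(3\)-matching game that realizes \(P\).

By Lemma~\ref{lem:pin}(a), the core allocations in which all players of capacity two receive \(1\) form a face, and on this face \(p=b/2\) on all inner vertices. By Lemma~\ref{lem:gadgets}, this choice is an extension for every solution. So the face contains exactly one point above each point of \(P\).

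(ii) Write~\eqref{eq:core} as \(AX+BY\ge c\), where \(X\) lists the payoffs of the \(d\) chosen players and \(Y\) those of the others. By Farkas' lemma, \(P\) is defined by the inequalities \(\lambda^TAX\ge\lambda^Tc\), where \(\lambda\) ranges over the extreme rays of \(\{\lambda\ge0:\lambda^TB=0\}\). Such a ray has at most \(n+1\) non-zero entries. Since \(B\) has entries in \(\{0,\pm1\}\), Cramer's rule allows us to take them to be integers of size at most \(n!\). The circuit reads \(n+1\) row indices and non-negative multipliers, and computes the right-hand sides by a polynomial-time \(b\)-matching algorithm. If \(Y\) cancels, it outputs the combined inequality with denominators cleared. Otherwise it outputs \(0\ge0\).
\end{proof}

Corollary~\ref{cor:three} follows. In case (a), the validity of an inequality can be tested in polynomial time~\cite{GLS}, so the circuit reads an inequality of polynomial encoding length and outputs it if it is valid. In case (b), the core lies in the unit cube, and the circuit reads the index of a core constraint and outputs that constraint.

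\section{Non-Emptiness for Unweighted 2-Matching Games}\label{sec:two}

In this section \(w\equiv1\) and \(b\le 2\). We allow parallel edges, but no loops, and we write \(\nu(G)\) for \(\nu(N)\). All paths and cycles are understood to be \(b\)-matchings. A single vertex counts as a path, and two parallel edges count as a cycle. Given \(p\), let \(q_v=p_v-1\), and for a subgraph \(R\) let \(q(R)\) be the sum of \(q\) over its vertices. As observed in~\cite{BKPW,SV}, it suffices to impose the inequalities of~\eqref{eq:core} on paths and cycles, where they read
\begin{equation}\label{eq:pathcycle}
q(P)\ge-1\ \text{ for all paths }P,\qquad q(C)\ge0\ \text{ for all cycles }C.
\end{equation}
If \(p\) is in the core and \(M\) is a maximum \(b\)-matching, then~\eqref{eq:pathcycle} is tight for every component of \((N,M)\).

We first turn a good pair into an allocation.

\begin{lemma}\label{lem:alloc}
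Let \((U,W)\) be a good pair. For \(v\in W\), let \(e_v\) be the number of edges from \(v\) to \(W\) or to even components. Then the core contains the vector
\[
p_v=\begin{cases}
b_v&\text{if }v\in U,\\
e_v/2&\text{if }v\in W,\\
b_v/2&\text{if \(v\) lies in an even component},\\
b_v-1&\text{if \(v\) lies in an odd component}.
\end{cases}
\]
Moreover, every \(z\in W\) receives \(0\) in some core allocation.
\end{lemma}

\begin{proof}
For an odd component \(K\), we have \(b(K)+|E[K,W]|=2p(K)+\tau(K)=2p(K)+1\). Hence \(p(N)=f(U,W)=\nu(G)\).

Let \(F\) be a \(b\)-matching in \(G[S]\). At most \(p(S\cap U)\) of its edges meet \(U\). Each of its edges inside \(W\) is paid for by two half-units, one from each end. Every other edge lies in \(E[K]\cup E[K,W]\) for some component \(K\). If \(m_K\) is the number of edges of \(F\) in this set, then
\[
2m_K\le b(S\cap K)+|F\cap E[K,W]| .
\]
For even \(K\), these edges are therefore paid for by \(p(S\cap K)\) and by the half-units that belong to the edges of \(F\cap E[K,W]\). For odd \(K\), the right-hand side is at most \(2p(S\cap K)+1\), so \(m_K\le p(S\cap K)\) by integrality. Altogether, \(|F|\le p(S)\).

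We used a half-unit belonging to an edge only if that edge is in \(F\), in which case both of its ends are in \(S\). So \(z\in W\) may pass each of its half-units to the other end of the edge, and the vector stays in the core.
\end{proof}

For the converse, we start from a canonical minimizer of \(f\). It is provided by Lov\'asz's extension of the Gallai--Edmonds theorem, which we state in terms of \(b\)-matchings.

\begin{theorem}[Lov\'asz~\cite{Lovasz}; see {\cite[Section~10.2]{LP}}]\label{thm:lovasz}
Let \(N^+\) be the set of vertices \(v\) such that raising \(b_v\) by one increases \(\nu(G)\). Let \(N^-\) be the set of vertices that some maximum \(b\)-matching does not saturate. Then \(U=N^+\setminus N^-\) and \(W=N^-\setminus N^+\) minimize \(f\), and the odd components of \(G-U-W\) are the components of \(G[N^+\cap N^-]\).
\end{theorem}

This pair need not be good, even when the core is non-empty. We will repair it by contractions.

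\paragraph{Legs and ears}
Let \(\emptyset\ne K\subseteq N\) and \(M_0\subseteq E\setminus E[K]\). We call \((K,M_0)\) \emph{critical} if for each \(v\in K\) there is a maximum \(b\)-matching \(M_v\) with \(M_v\setminus E[K]=M_0\), in which \(v\) has degree \(b_v-1\) and all other vertices of \(K\) are saturated.

In that case, each \(v\in K\) has degree at most \(b_v-1\le1\) in \(M_0\). So each component of \((N,M_0)\) that meets \(K\) is a path with no inner vertex in \(K\), of one of two types.
\begin{itemize}
\item A \emph{leg} is a single vertex of capacity one, or a path with at least one edge and exactly one end in \(K\).
\item An \emph{ear} is a single vertex of capacity two (a \emph{trivial} ear), or a path with two distinct ends in \(K\).
\end{itemize}
A non-trivial ear has at least two edges, and all vertices of an ear have capacity two.

\begin{lemma}\label{lem:critical}
Let \(K\) be an odd component for the pair in Theorem~\ref{thm:lovasz}. Let \(M\) be a maximum \(b\)-matching that does not saturate some vertex of \(K\), and let \(M_0=M\setminus E[K]\). Then \((K,M_0)\) is critical, and \(\tau(K)\) is the number of legs plus twice the number of non-trivial ears.
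\end{lemma}

\begin{proof}
Let \(v\in K\). Since \(K\subseteq N^-\), there is a maximum \(b\)-matching \(M'\) that does not saturate \(v\); consider any such \(M'\). Each term of~\eqref{eq:tutte} bounds the number of edges of \(M'\) in one of the edge classes used in Lemma~\ref{lem:alloc}, and all these bounds are tight because \(|M'|=f(U,W)\). For the class \(E[K]\cup E[K,W]\), this says
\[
\sum_{u\in K}\deg_{M'}(u)-|M'\cap E[K,U]|+|M'\cap E[K,W]|=b(K)-1+|E[K,W]| .
\]
The sum of degrees is at most \(b(K)-1\). So it equals \(b(K)-1\), and the edges of \(M'\) that leave \(K\) are exactly those of \(E[K,W]\). The same holds for \(M\). We can therefore take \(M_v=M_0\cup(M'\cap E[K])\). The formula for \(\tau(K)\) holds because the edges of \(M_0\) that meet \(K\) are those of \(E[K,W]\).
\end{proof}

The next lemma is the key step. It shows that the core determines the payoffs along all ears, although these extend outside \(K\).

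\begin{lemma}\label{lem:ears}
If \((K,M_0)\) is critical and \(p\) is in the core, then there is exactly one leg, and \(p_u=1\) for every vertex \(u\) of every ear.
\end{lemma}

\begin{proof}
A leg \(R\) with end \(v\in K\) is a component of \((N,M_v)\), so \(q(R)=-1\).

Let \(R\) be an ear with an end \(v\). Then \(v\) has degree one in \(M_v\), so it is an end of a path component \(P\) of \(M_v\), and \(q(P)=-1\). The ear \(R\) is a proper initial segment of \(P\): this is clear if \(R\) is trivial, and otherwise the other end of \(R\) has degree two in \(M_v\). By~\eqref{eq:pathcycle}, every segment \(R'\) of \(R\) that starts at \(v\), including \(R\) itself, thus satisfies
\begin{equation}\label{eq:segment}
q(R')=q(P)-q(P-R')\le0 .
\end{equation}

Let \(\ell\) be the number of legs, and let \(S\) be the set of all vertices on legs and ears. Fix any \(v\in K\). Then \(S\) is a union of components of \((N,M_v)\), and
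\[
\sum_{u\in S}\big(2-\deg_{M_v}(u)\big)=\ell+1,
\]
because every leg contributes one and \(v\) contributes one more. So exactly \((\ell+1)/2\) of these components are paths, and in particular \(\ell\) is odd. Evaluating \(q(S)\) in two ways, we get
\[
-\frac{\ell+1}2=q(S)=-\ell+\sum_{\text{ears }R}q(R)\le-\ell .
\]
Hence \(\ell=1\), and \(q(R)=0\) for every ear \(R\). Deleting any edge of an ear leaves two segments whose values sum to zero. By~\eqref{eq:segment}, applied from both ends, both values are zero. It follows that \(q\) vanishes at every vertex of the ear.
\end{proof}

\paragraph{Contracting an ear}
Let \((K,M_0)\) be critical, and let \(R\) be a non-trivial ear with ends \(v,v'\) and \(k\ge1\) inner vertices. Let \(G'\) arise from \(G\) by contracting \(Z=V(R)\setminus\{v'\}\) to one vertex \(z\) of capacity two, deleting loops and keeping parallel edges. For each \(u\in K\), the \(b\)-matching \(M_u\) has exactly \(k\) edges inside \(Z\). It therefore becomes a \(b\)-matching \(M'_u\) of \(G'\) of size \(\nu(G)-k\), in which \(z\) has the degree that \(v\) had in \(M_u\).

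\begin{lemma}\label{lem:contract}
\begin{enumerate}[(a)]
\item If the core for \(G\) is non-empty, then \(\nu(G')=\nu(G)-k\), and the core for \(G'\) is non-empty.
\item If \(\nu(G')=\nu(G)-k\), then every good pair of \(G'\) is a good pair of \(G\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let \(p\) be in the core for \(G\). By Lemma~\ref{lem:ears}, \(p=1\) on \(Z\). Define \(p'\) by \(p'_z=1\) and \(p'=p\) elsewhere. A path or cycle of \(G'\) that contains \(z\) can be lifted to \(G\) by replacing \(z\) with a subpath of \(R-v'\), and this does not change its value under \(q\). So \(p'\) satisfies~\eqref{eq:pathcycle} in \(G'\), and its total \(\nu(G)-k\) is at least \(\nu(G')\). The \(b\)-matchings \(M'_u\) show that equality holds. Hence \(p'\) is in the core.

(b) The \(b\)-matchings \(M'_u\) are now maximum. They show that the set \((K\setminus\{v\})\cup\{z\}\) and the edge set \(M_0\setminus E(R)\) form a critical pair in \(G'\), and \(z\) is a trivial ear of this pair. By Lemma~\ref{lem:ears}, \(z\) receives \(1\) in every core allocation for \(G'\).

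Let \((U,W)\) be a good pair of \(G'\). By Lemma~\ref{lem:alloc}, \(z\) could receive \(2\) if it were in \(U\), and \(0\) if it were in \(W\). So \(z\) lies in a component of \(G'-U-W\). Expanding \(z\) to the connected set \(Z\) raises the total capacity of that component by \(2k\). It changes neither the other terms of \(f\) nor any value of \(\tau\). Thus in \(G\) we have \(f(U,W)=\nu(G')+k=\nu(G)\), and the pair is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Consider the following recursive algorithm.
\begin{enumerate}
\item Compute the pair \((U,W)\) of Theorem~\ref{thm:lovasz}. If it is good, return it.
\item Otherwise, choose an odd component \(K\) with \(\tau(K)\ge3\), and compute \(M_0\) as in Lemma~\ref{lem:critical}. If the number of legs is not one, report that the core is empty.
\item Otherwise, there is a non-trivial ear by Lemma~\ref{lem:critical}. Contract it to obtain \(G'\). If \(\nu(G')\ne\nu(G)-k\), report that the core is empty. If equality holds, return the answer for \(G'\).
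\end{enumerate}
By Lemmas~\ref{lem:ears} and~\ref{lem:contract}(a), the algorithm reports an empty core only if the core is empty. By Lemma~\ref{lem:contract}(b), any pair that it returns is good. So a non-empty core implies that a good pair exists, and Lemma~\ref{lem:alloc} turns a good pair into a half-integral core allocation. This proves the equivalence.

Each contraction removes at least one vertex, so there are at most \(n\) rounds. A round computes \(O(n)\) maximum-size \(b\)-matchings: for \(G\), for \(G'\), and for \(G\) with one capacity raised or lowered. Each of these reduces to one maximum-cardinality matching problem (see~\cite[Chapter~33]{Schrijver}).
\end{proof}

\section{Realizing Polytopes with Two Weights}\label{sec:weights}

Sanit\`a and Verberk~\cite[Theorem~2]{SV} show that every polytope realized by a \(2\)-matching game has an extended formulation of size polynomial in that of the game. To prove the converse, we replace the star of Lemma~\ref{lem:gadgets}(a) by a weighted hexagon.

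\begin{lemma}\label{lem:hexagon}
There is a gadget with \(b\le2\) and weights in \(\{1,2\}\) that accepts \((\xi_1,\xi_2,\xi_3)\) if and only if \(2\xi_1+\xi_2+\xi_3\ge0\).
\end{lemma}

\begin{proof}
Let \(M_H\) be a cycle \(v_1\dots v_6\) with all capacities and weights equal to two. Add the edges \(t_1v_1\) and \(t_1v_6\) of weight two, and the edges \(t_2v_3\) and \(t_3v_4\) of weight one. With \(y_j=\half+\xi_j\), the inequality reads \(2y_1+y_2+y_3\ge2\). It is necessary, because the paths \(t_1v_1v_2v_3t_2\) and \(t_1v_6v_5v_4t_3\) have weight \(7\) each, and \(p(I)=12\).

For sufficiency, we may lower \(y_1\) to \(1-(y_2+y_3)/2\ge 0\), since raising the payoff of a terminal preserves all inequalities. Let \(\theta=(y_3-y_2)/2\), and note that \(|\theta|\le\min\{\half,y_1\}\). Let \(p_{v_i}=2+r_i\), where
\[
(r_1,\dots,r_6)=(0,-\theta,2\theta,-2\theta,\theta,0).
\]
Then \(p\ge0\) and \(p(I)=12\). The partial sums of \(r\) are \(0,-\theta,\theta,-\theta,0,0\). So every arc \(A\) of the hexagon has \(r(A)\ge-2|\theta|\ge-1\), and \(r(A)\ge-|\theta|\) if \(A\) ends at \(v_1\) or \(v_6\).

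Apart from the hexagon itself, a connected \(b\)-matching is an arc \(A\), each of whose two ends is either free or extended to a terminal; no terminal is used twice. Its payoff minus its weight is \(r(A)\) plus one term for each end. This term is \(1\) for a free end, and \(y_1-1\), \(y_2\), \(y_3\) for \(t_1\), \(t_2\), \(t_3\), respectively. There are five cases.
\begin{itemize}
\item If some end is free and \(t_1\) is not used, the total is at least \(r(A)+1\ge0\).
\item For \(t_1\) and a free end, the total is at least \(y_1-|\theta|\ge0\).
\item For \(t_2\) and \(t_3\), both arcs between \(v_3\) and \(v_4\) have \(r(A)=0\), so the total is \(y_2+y_3\ge0\).
\item For \(t_1\) and \(t_2\), all four possible arcs have \(r(A)=\theta\), and the end terms sum to \(-\theta\).
\item For \(t_1\) and \(t_3\), all four possible arcs have \(r(A)=-\theta\), and the end terms sum to \(\theta\).
\end{itemize}
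Hence \(p\) is an extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Hexagons express every three-term inequality \(x+y+z\ge0\): add variables \(\zeta\) and \(h\), and impose \(2\zeta+\zeta+\zeta=0\), \(2h-x+\zeta=0\) and \(2h+y+z\ge0\). By Lemma~\ref{lem:compose}, it is therefore enough to describe \(P\) by three-term inequalities.

Let \(P=\{X:AX+BY\ge c\text{ for some }Y\}\), with integer data of encoding length \(s\). By Cramer's rule, every \(X\in P\) has such a \(Y\) with entries of absolute value at most \(2^{\mathrm{poly}(s)}\). After an affine change of \(Y\), we may thus restrict all unknowns to \([0,1]\). Subtracting \(\half\) turns them into variables \(x_1,\dots,x_r\). With \(x_0=\half\), each inequality takes the form \(\sum_{i=0}^r a_ix_i\ge0\) for integers \(a_i\). Choose \(\kappa\ge0\) minimal with \(2^\kappa\ge\sum_i|a_i|\). Expanding the coefficients in binary writes \(2^{-\kappa}\sum_ia_ix_i\) as a sum of polynomially many terms \(\pm2^{-j}x_i\) with \(0\le j\le\kappa\). We define these terms by repeated halving, and add them one at a time. All partial sums lie in \([-\half,\half]\), by the choice of \(\kappa\). For the last partial sum \(u\), we impose \(u+u+u\ge0\). The solutions of the resulting system are exactly those of the original one, extended by the defined variables, which proves the theorem.
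\end{proof}

\end{document}
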